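# THE ASYMPTOTIC NUMBER OF SAMPLES WASTED BY POSITIVE DEFINITE POTENTIAL FUNCTION ESTIMATES, WITH APPLICATION TO B-SPLINES

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a potential function (kernel) estimate of a density on $R^n$, formed from $N$ samples with a non-random mesh parameter $h$. The kernel $K$ is a bounded, symmetric, positive definite probability density with an exponential moment, such as the Gaussian or a product B-spline of odd degree. We determine the largest amount by which any estimator can lower the integrated mean square error at all square integrable densities simultaneously. For fixed $n$ and $N\to\infty$, this amount is $(C_K+o(1))h^{-n}N^{-(n+4)/(n+2)}$, where $C_K>0$ is the value of an explicit free boundary problem. Consequently the estimate wastes $(C_K\|K\|_2^{-2}+o(1))N^{n/(n+2)}$ samples, whatever the mesh. The improving estimators are obtained by a minimax argument, not in closed form.

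***

Bennett, de Figueiredo and Thompson [1] proposed B-splines of odd degree as potential functions for estimating likelihood functions. They proved integrated mean square (IMS) consistency at every square integrable density, and their experiments suggested that the method makes good use of a small training set. We ask how much of the training set it actually needs, when every other estimator is allowed to compete. First, we formulate the question and relate it to earlier work. Second, we give the answer, with its exact asymptotic constant. Next, we specialize to B-splines, where the parity of the degree is decisive. Finally, we comment on the scope of the results.

## 1. Likelihood Functions and the Integrated Mean Square Error

Let $X_1,\dots,X_N$ be the training samples of one pattern class, and let $f$ be their density. Write $\mathcal F$ for the set of probability densities in $L^2(R^n)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. An estimator $\delta$ is any measurable $L^2$-valued function of the samples. Its IMS error is

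$$V(\delta,f)=E\|\delta-f\|^2. \tag{1}$$

For a given estimator $\hat f_N$ we pose two problems.

(a) Find the largest reduction of the error that can be guaranteed with no knowledge of $f$:

$$\Delta_N=\sup_\delta\ \inf_{f\in\mathcal F}\ \{V(\hat f_N,f)-V(\delta,f)\}. \tag{2}$$

(b) Find the largest integer $d_N$ such that some estimator $\delta$ based on only $N-d_N$ samples satisfies $V(\delta,f)\le V(\hat f_N,f)$ for all $f\in\mathcal F$.

We call $d_N$ the number of wasted samples. It is a uniform version of the deficiency of Hodges and Lehmann [6].

## 2. Potential Function Estimates and Their Competitors

From now on $\hat f_N$ is the Parzen estimator [12],

$$\hat f_N(x)=\frac1{Nh^n}\sum_{k=1}^N K\Big(\frac{x-X_k}h\Big). \tag{3}$$

Let $\kappa$ be the Fourier transform of $K$.

Whittle [16] and Watson and Leadbetter [14] found the best linear estimators for a given prior and for a given density, respectively. The closest earlier result is due to Cline [3]: a kernel is admissible *among kernel estimators* precisely when $0\le\kappa\le1$. For these kernels, Problems (a) and (b) concern what can be gained by leaving that class.

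The usual Gaussian analogy suggests that nothing can be gained. In a Gaussian sequence model, a filter with summable weights in $[0,1)$ is a posterior mean and cannot be improved (see Mandelbaum [9]). Muandet et al. [11] obtain improvements by shrinkage for the related kernel mean, with an amount of shrinkage that depends on the unknown distribution. The relation of (3) to Bayesian prediction is studied by West [15], and recently in [2] and [5]. We know of no earlier determination of the order of $\Delta_N$ or $d_N$ for a kernel that is admissible in Cline's sense.

## 3. The Largest Uniform Reduction of the Error

All frequency integrals include a factor $(2\pi)^{-n}$ for each variable. Put $D=1-\kappa$. In integrals over $(\xi_1,\xi_2)$ we write

$$\xi_0=-\xi_1-\xi_2,\qquad \kappa_i=\kappa(\xi_i),\qquad D_i=D(\xi_i),\qquad D_+=D_0+D_1+D_2 .$$

With $\mu_{ij}=\int x_ix_jK(x)\,dx$, define

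$$L=\frac12\sum_{i,j}\mu_{ij}\partial_i\partial_j,\qquad A_{ij}=\frac14\int\frac{\partial_i\kappa\,\partial_j\kappa}{D},\qquad B=\frac12\iint\frac{\kappa_2^2(\kappa_0-\kappa_1)^2}{D_2D_+}. \tag{4}$$

A *profile* is a function $\lambda=v^2$, where $v\ge0$ is smooth with compact support and the boundary of $\{v>0\}$ has measure zero. Let

$$J(\lambda)=\int_{\{\lambda>0\}}\Big[(L\lambda)^2+\frac{\nabla\lambda^TA\nabla\lambda}{\lambda}+B\Big]dx,\qquad C_K=\inf\Big\{J(\lambda):\lambda\text{ a profile},\ \int\lambda=1\Big\}. \tag{5}$$

Our main result solves Problem (a). Its proof occupies the Appendix.

**Theorem 1.** Suppose

(I) the samples are independent with common density $f\in\mathcal F$, and $n\ge1$ is fixed;

(II) $K$ is a probability density such that

 (II-1) $K$ is bounded and $K(-x)=K(x)$,

 (II-2) $\int e^{c|x|}K(x)\,dx<\infty$ for some $c>0$,

 (II-3) $\kappa\ge0$;

(III) $h=h(N)$ is any non-random positive sequence.

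Then $0<C_K<\infty$ and

$$\lim_{N\to\infty}h^nN^{(n+4)/(n+2)}\Delta_N=C_K. \tag{6}$$

By Lemma 1 of the Appendix, $\Delta_N$ is also the infimum, over all priors, of the mean square distance from $\hat f_N$ to the posterior mean. Thus (6) says exactly how close the Parzen estimator comes to being a Bayes estimator.

The three terms of (5) can be interpreted as follows. The first is the squared bias, which is the smoothness measure used in [1]. The second is a Fisher information, and arises because (3) applies one filter to noise whose level varies in space. The third is a fixed cost for each unit of occupied volume. It arises because resampling one point from (3) is not a reversible operation, a phenomenon known in population genetics [7]. The competition between a gradient term and a volume term is like the one for the Wiener sausage [4].

The answer to Problem (b) follows.

**Theorem 2.** Under the hypotheses of Theorem 1, $d_N$ does not depend on $h$, and

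$$\lim_{N\to\infty}N^{-n/(n+2)}d_N=C_K/\|K\|^2. \tag{7}$$

*Proof.* By a change of scale, take $h=1$. For $t>0$ let $N'=N-\lfloor tN^{n/(n+2)}\rfloor$. Then

$$V(\hat f_{N'},f)-V(\hat f_N,f)=\Big(\frac1{N'}-\frac1N\Big)\big(\|K\|^2-\|K*f\|^2\big), \tag{8}$$

and $1/N'-1/N\sim tN^{-(n+4)/(n+2)}$.

If $t\|K\|^2<C_K$, Theorem 1 gives, for large $N$, an estimator based on $N'$ samples whose gain over $\hat f_{N'}$ exceeds (8) at every $f$.

If $t\|K\|^2>C_K$, average over the priors constructed in Steps 7–9 of the Appendix for sample size $N'$. They satisfy $E\|K*f\|^2\to0$. Under them, no estimator gains more on average than $(C_K+\varepsilon)N^{-(n+4)/(n+2)}$ over $\hat f_{N'}$. For small $\varepsilon$ this is less than the average of (8), so $N'$ or fewer samples do not suffice. ∎

## 4. B-Splines of Odd and Even Degree

Let $K$ be the product of $n$ centered B-splines of degree $r$ with unit knot spacing. Then

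$$\kappa(\xi)=\prod_{j=1}^n\Big(\frac{\sin(\xi^{(j)}/2)}{\xi^{(j)}/2}\Big)^{r+1}, \tag{9}$$

where $\xi^{(j)}$ are the coordinates of $\xi$.

**Theorem 3.** Assume (I) and (III). If $r$ is odd, (6) and (7) hold. If $r$ is even, which includes the square kernel, then $d_N\ge\lfloor c_rN\rfloor$ for every $N$, where

$$c_r=\|K\|^{-2}\int_{\{\kappa<0\}}\kappa^2>0 .$$

*Proof.* For odd $r$, hypothesis (II) holds by (9). For even $r$ we use Cline's device [3]. With $h=1$ and $\varphi$ the Fourier transform of $f$,

$$V(\hat f_{N'},f)=\int\big[(1-\kappa)^2|\varphi|^2+\kappa^2(1-|\varphi|^2)/N'\big].$$

Replacing $\kappa$ by $\max(\kappa,0)$ lowers this by at least $c_r\|K\|^2/N'$. That covers (8) whenever $N-N'\le c_rN$. ∎

## 5. Application to Training Sets

The kernel efficiencies tabulated in [1] change very little with the degree. Theorem 3 shows a distinction that such efficiencies do not detect. An even degree wastes at least a fixed fraction of a large training set, while an odd degree wastes a vanishing fraction. This supports the choice of cubic splines in [1]. The fraction vanishes slowly in high dimension, however: with 1, 3 and 12 spectral channels, $d_N$ has order $N^{1/3}$, $N^{3/5}$ and $N^{6/7}$.

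The improving estimators may be taken to be densities. Projection onto the closed convex set $\{g\ge0,\ \int g\le1\}$ does not increase the error. Spreading any missing mass over a very large cube then increases it by an arbitrarily small amount, uniformly in $f$.

Our results concern the IMS error of the likelihood functions, not the probability of misclassification. They do not cover a data-dependent mesh. The least favorable densities vary with $N$ and $h$, and the gain at a particular density may be much larger than $\Delta_N$.

## Appendix

### Proof of Theorem 1

By scaling, take $h=1$. We also write $K$ for convolution with $K$, and $D=I-K$. Hypothesis (II) implies that $\kappa$ is integrable and real analytic. Hence $\kappa>0$ almost everywhere, and $K$ may be taken continuous. Also $D\asymp\min(1,|\xi|^2)$, and $D\sim\frac12\xi^T\mu\xi$ at the origin.

**The constants.** The matrix $A$ is finite because $|\nabla\kappa|^2/D$ is bounded near $0$ and $\nabla\kappa\in L^2$. It is positive definite because $\kappa$ is not constant in any direction.

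Since $\sqrt D$ is subadditive, $(\kappa_0-\kappa_1)^2\le2D_2D_+$. So the integrand of $B$ is bounded. Outside a bounded set $D_+\ge c>0$, and Plancherel's formula gives $\int(\kappa_0-\kappa_1)^2d\xi_1\le2\|K\|_\infty D_2$. Thus $0<B<\infty$. The Faber–Krahn inequality $\|\nabla v\|^2\ge c|\{v>0\}|^{-2/n}\|v\|^2$ now gives $0<C_K<\infty$.

For $\{i,j,k\}=\{0,1,2\}$ put

$$t_*=\frac{D_0\kappa_1\kappa_2+D_1\kappa_0\kappa_2+D_2\kappa_0\kappa_1}{D_+},\qquad r_i=\kappa_j\kappa_k-t_* .$$

Let $B(\chi)$ and $A(\chi)$ denote the integrals (4) with an extra factor $\chi$. If $\chi\ge0$ is symmetric in $\xi_0,\xi_1,\xi_2$, then

$$r_0=\frac{D_1\kappa_2(\kappa_1-\kappa_0)+D_2\kappa_1(\kappa_2-\kappa_0)}{D_+},\qquad \frac12\iint\frac{\chi r_0^2}{D_1D_2}=B(\chi). \tag{A-1}$$

For the second formula, symmetrize both integrands and use $\sum D_ir_i^2=\sum_{i<j}D_iD_j(r_i-r_j)^2/D_+$.

**Notation.** Let $\mathcal S_0$ be the real Schwartz functions whose Fourier transforms have compact support not containing $0$. This class is preserved by $K$, $D$ and $D^{-1}$. Write $a_z=a(\cdot-z)$.

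Let $\Gamma$ be the centered Gaussian field with spectral density $1/D$, so that $E\Gamma(a)\Gamma(b)=\langle a,D^{-1}b\rangle$. A centered quadratic form in $\Gamma$ with symmetric Fourier symbol $s(\xi_1,\xi_2)$ has variance $2\iint|s|^2/(D_1D_2)$.

Given a prior on $\mathcal F$ with $E\|f\|^2<\infty$, let $E$ refer to both $f$ and the samples. Put

$$S=\sum_k\delta_{X_k},\qquad \rho=N\,E[f\mid S]-KS,\qquad R=N^{1/(n+2)},\qquad \mathsf M[H]=R^{-n}E\int H_z\,dz .$$

**Lemma 1.** $N^{(n+4)/(n+2)}\Delta_N=\inf\mathsf M\rho^2$, the infimum being over priors. Finitely supported priors give the same infimum.

*Proof.* Under a prior, the largest average gain over $\hat f_N$ is that of the posterior mean. It equals $N^{-2}E\|\rho\|^2=N^{-(n+4)/(n+2)}\mathsf M\rho^2$, and it bounds $\Delta_N$ from above.

Conversely, let $c$ be less than the infimum of these gains over finitely supported priors. Put $\mathcal D_f=\{\delta:V(\delta,f)\le V(\hat f_N,f)-c\}$. For finitely many densities, the vectors lying coordinatewise below some vector of gains form a convex set. This set contains $(c,\dots,c)$, since otherwise a separating hyperplane would give a prior contradicting the choice of $c$. So the sets $\mathcal D_f$ have the finite intersection property.

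Fix an everywhere positive $f_0\in\mathcal F$. Then $\mathcal D_{f_0}$ is a closed ball in the Hilbert space $L^2(f_0^{\otimes N};L^2)$. Each $\mathcal D_f\cap\mathcal D_{f_0}$ is convex, and is closed by Fatou's lemma. Weak compactness gives a common point. ∎

### The lower bound

Take any sequence of finitely supported priors with $\mathsf M\rho^2\le C$. We show that $\liminf\mathsf M\rho^2\ge C_K$, passing to subsequences when convenient.

**Step 1. Preliminary estimates.** Let $\varphi$ be the transform of $f$. Then $E|\hat S|^2=N+N(N-1)E|\varphi|^2$, and

$$E\hat\rho\,\overline{\hat S}=N^2E|\varphi|^2-\kappa E|\hat S|^2\ge D\,E|\hat S|^2-N .$$

Expanding $E|\hat\rho-D\hat S|^2\ge0$ gives

$$D^2E|\hat S|^2\le E|\hat\rho|^2+2ND. \tag{A-2}$$

Put $\bar S(a)=N\langle a,f\rangle$, $Y_z(a)=S(a_z)/R$ and $\bar Y_z(a)=\bar S(a_z)/R$. By (A-2) and Jensen's inequality,

$$\mathsf M\,Y(a)^2+\mathsf M\,\bar Y(a)^2\le C_a\qquad(a\in\mathcal S_0). \tag{A-3}$$

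If $H$ is a function of $S$ with $\mathsf MH^2$ bounded, the definition of $\rho$ gives

$$\mathsf M[H\bar Y(a)]=\mathsf M[HY(Ka)]+O(1/R). \tag{A-4}$$

Let $\Phi$ be a Schwartz probability density whose transform is supported in the unit ball. Set

$$\ell=R/\log R,\qquad \lambda=R^{-2}\ell^{-n}\,\Phi(\cdot/\ell)*S,\qquad p=R\nabla\lambda .$$

Use $|\hat S|\le N$ for $|\xi|\le1/R$, and (A-2) elsewhere. Since $R^2\ell^{-n-2}\to0$,

$$\mathsf M\lambda=1,\qquad \mathsf M[\lambda^2+|p|^2+|R\nabla p|^2]\le C. \tag{A-5}$$

Integrating (A-2) over $|\xi|\le1/\ell$ gives

$$R^{-n}\int_{|\xi|\le1/\ell}E|\hat\rho|^2\ \ge\ \mathsf M(R^2L\lambda)^2-o(1). \tag{A-6}$$

Let $m(x)=(1+|x|)^{-n-2}$. For every function $a$ with $|a|\le m$,

$$\mathsf M\Big|\frac{S(a_z)}{R^2}-\lambda\int a\Big|^2+\mathsf M\Big|\frac{\bar S(a_z)}{R^2}-\lambda\int a\Big|^2\le C\frac{\ell^2}{R^2}\to0. \tag{A-7}$$

Indeed, the multiplier $\hat a(\xi)-\hat a(0)\hat\Phi(\ell\xi)$ and its reflected version are bounded in $L^2$ and are at most $C\min(1,\ell|\xi|)$. The same splitting of frequencies therefore bounds the first term by $CR^{-n-4}R^{n+2}\ell^2$. For the second term, use $\mathsf M|S(a_z)-\bar S(a_z)|^2\le R^2\|a\|^2$.

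A *weight* is a field $w=\omega(\lambda,p)$ with $\omega\in C_c^\infty((0,\infty)\times R^n)$. A superscript $(k)$ means that $X_k$ is deleted from $S$, and a superscript $-$ means $(N)$. The definitions and (A-5) give

$$|\{w\ne0\}|\le CR^n,\quad \sup|w-w^{(k)}|=o(R^{-2}),\quad \sup|\nabla w|=o(1),\quad \mathsf M|R\nabla w|^2\le C. \tag{A-8}$$

The first three bounds are deterministic. Along a subsequence, $\mathsf M\,\omega(\lambda,p)\to\int\omega\,d\nu$ for all such $\omega$, where $\nu$ is a Radon measure.

**Step 2. The local fluctuations are Gaussian.** Let $w$ be a weight, let $a,b\in\mathcal S_0$, and let $F$ have bounded first and second derivatives. We claim the following approximate form of Stein's identity [13]:

$$\mathsf M[wF(Y(a))\,Y(Db)]=\langle a,b\rangle\,\mathsf M[w\lambda F'(Y(a))]+o(1). \tag{A-9}$$

Put $G=wF(Y(a))$. By (A-4) we may replace $Y(Db)$ by $Y(b)-\bar Y(b)$. Since the samples are independent given $f$, the left side then equals

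$$\frac NR\,\mathsf M\big[(G-G^-)\,(b_z(X_N)-\langle b_z,f\rangle)\big].$$

By Taylor's formula and (A-8),

$$G-G^-=w^-F'(Y^-(a))\frac{a_z(X_N)}R+O\Big(\frac{a_z(X_N)^2}{R^2}\Big)+o(R^{-2})\,(1+|Y^-(a)|).$$

The two remainders contribute $O(1/R)$, by (A-3), (A-5) and (A-7). The main term contributes

$$\mathsf M\big[w^-F'(Y^-(a))\,\big(R^{-2}\bar S(a_zb_z)-N^{-1}\bar Y(a)\bar Y(b)\big)\big].$$

Now (A-7) gives (A-9).

Take $b=D^{-1}a$ and $F(y)=e^{ity}$. By (A-9), the derivative in $t$ of

$$\mathsf M\big[w\exp\big(itY(a)+\lambda t^2\langle a,b\rangle/2\big)\big]$$

tends to zero, boundedly on compact intervals. Here $w$ and $a$ are arbitrary, and $Y$ is linear in $a$. Hence, for $\omega\ge0$, the law of $(\lambda,p,Y(a_1),\dots,Y(a_j))$ under the measure $w\mathsf M$ converges to that of

$$(\lambda,\ p,\ \sqrt\lambda\,\Gamma(a_1),\dots,\sqrt\lambda\,\Gamma(a_j)), \tag{A-10}$$

where $(\lambda,p)$ has law $\omega\nu$ and $\Gamma$ is independent of it. Taking $F(y)=y$ in (A-9) shows that second moments converge too. So the convergence extends to continuous functions of at most quadratic growth in the $Y(a_i)$.

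**Step 3. An exact identity.** Let $\alpha(x,y)$ be a real antisymmetric Schwartz function whose transform has compact support in $\{\xi_0\ne0,\ \xi_1\ne0\}$. Put

$$\alpha^u=\alpha(u,\cdot)\in\mathcal S_0,\qquad c(y)=\int\alpha(x,y)K(x-y)\,dx .$$

Let $H_z(S)$ be bounded uniformly in $N$, with $\int|H_z|dz$ bounded for each $N$. Let $\mathcal A$ be the antisymmetric operator with kernel $R^{-1}\int H_z\,\alpha(x-z,y-z)\,dz$. Define the statistic

$$\psi=\sum_k\mathcal A^{(k)}(\delta_{X_k}-\hat f_N).$$

Antisymmetry gives $\langle\mathcal A^-(f-\hat f_N),f-\hat f_N\rangle=0$. Therefore

$$E\langle\psi,\rho\rangle=N^2E\langle\mathcal A^-(\delta_{X_N}-f),\,f-\hat f_N\rangle=-N\,E\langle\mathcal A^-(\delta_{X_N}-f),\,K\delta_{X_N}\rangle .$$

The last equality holds because $\delta_{X_N}-f$ has mean zero given $f$ and the other samples. Written out, the identity is

$$\mathsf M[\psi\rho]=-\mathsf M[H^-\bar Y(c)]+\int\mathsf M\big[H^-_z\,\bar Y_z(\alpha^u)\,Kf(z+u)\big]du=-\mathsf M[H^-\bar Y(c)]+o(1). \tag{A-11}$$

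Here we used (A-3) and $\mathsf M(Kf)^2\le R^{-n}\|K\|^2$.

We also have $\psi(x)=\int\psi^u_{x-u}\,du$, where

$$\psi^u_z=H_zY_z(D\alpha^u)+\frac1R\sum_k(H_z^{(k)}-H_z)\Big[\alpha_z^u(X_k)-\frac{S(K\alpha_z^u)}N\Big]. \tag{A-12}$$

Below, the constants $C_u$ in bounds for (A-12) decrease rapidly in $u$. Such bounds may thus be integrated by Minkowski's inequality.

Our principal choice of $\alpha$ is given by

$$\hat\alpha_0(\xi_0,\xi_1)=\chi\,\kappa_2(\kappa_1-\kappa_0)/D_+ .$$

Here $0\le\chi\le1$ is smooth, even, symmetric in $\xi_0,\xi_1,\xi_2$, and compactly supported where all three are nonzero. The corresponding function $c$ is

$$c_0(y)=-\frac12\iint\frac{\chi\,\kappa_2(\kappa_0-\kappa_1)^2}{D_+}\,e^{-i\xi_2\cdot y}\ \in\mathcal S_0. \tag{A-13}$$

**Step 4. Little mass lies where $\lambda$ is small.** Fix $\chi$ so that $g=Kc_0\ne0$, and fix $0<\epsilon<1$. In this step the constants do not depend on $\epsilon$. Put $\sigma_z=S(m_z)/R^2$ and $\bar\sigma_z=\bar S(m_z)/R^2$.

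Apply Step 3 with $\alpha_0$ and

$$H=\vartheta(\sigma/\epsilon)\,F(Y(g)/\sqrt\epsilon).$$

Here $F(t)=\max(-1,\min(t,1))$, and $\vartheta$ is a Lipschitz cutoff equal to $1$ on $[0,2]$ and to $0$ beyond $3$. For large $N$,

$$|H_z^{(k)}-H_z|\le\frac{C\,m_z(X_k)}{R\sqrt\epsilon}\,1\{\sigma_z\le4\epsilon\}.$$

The square of the second term of (A-12) is therefore at most $C_u\sigma$. Hence $\mathsf M\psi^2\le C$. By (A-11), (A-3) and (A-4), we get $\mathsf M[HY(g)]\le C+o(1)$. Consequently

$$\mathsf M\big[\vartheta(\sigma/\epsilon)\min(Y(g)^2/\epsilon,\,1)\big]\le C\epsilon^{-1/2}+o(1). \tag{A-14}$$

Condition on $f$, and consider a point $z$ with $\bar\sigma_z\le\epsilon$. The variance $s_z$ of $Y_z(g)$ is at most $C\epsilon$. This variable is a sum of independent terms of size $O(1/R)$. So for large $N$ its characteristic function at $\epsilon^{-1/2}$ has modulus at most $e^{-s_z/(4\epsilon)}$. Since $\min(t^2,1)\ge(1-\cos t)/2$,

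$$E[\min(Y_z(g)^2/\epsilon,1)\mid f]\ge c\,s_z/\epsilon .$$

By Chebyshev's inequality, the probability that $\vartheta\ne1$ is at most $\bar\sigma_z/(R\epsilon)^2$, whose $\mathsf M$-average tends to zero. Also $s_z=\bar S(g_z^2)/R^2-\bar Y_z(g)^2/N$. Thus (A-14) yields

$$\mathsf M\big[1\{\bar\sigma\le\epsilon\}\,\bar S(g_z^2)/R^2\big]\le C\sqrt\epsilon+o(1).$$

Without the indicator, the left side equals $\|g\|^2$. The set $\{\bar\sigma>\epsilon\}$ has $\mathsf M$-measure at most $C/\epsilon$, so (A-7) gives $\mathsf M[\lambda1\{\bar\sigma>\epsilon\}]\ge1-C\sqrt\epsilon-o(1)$. It follows that

$$\limsup\mathsf M[\lambda\,1\{\lambda\le\epsilon^2\}]\le C\sqrt\epsilon. \tag{A-15}$$

**Step 5. The terms containing $A$ and $B$.** Fix a weight $\theta$ with $0\le\theta\le1$. Let $\psi$ be the sum of the $n+1$ statistics of Step 3 given by the following pairs.

The first pair is $\alpha_0$ with $H^0=\theta\lambda^{-1}F(Y(g))$. Now $g\in\mathcal S_0$ satisfies $\hat g(\xi_2)=1$ on the support of $\chi$, and $F$ is bounded with two bounded derivatives.

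For $j=1,\dots,n$, take

$$H^j=\theta p_j/\lambda,\qquad \alpha_j(x,y)=\beta_j(x-y)\,\Phi_1\Big(\frac{x+y}2\Big),\qquad \hat\beta_j=\frac{\chi_1\,\widehat{x_jK}}{2D}.$$

Here $0\le\chi_1\le1$ is smooth, even, and compactly supported away from $0$. The Schwartz function $\Phi_1$ has integral one, and its Fourier support is small enough for Step 3 to apply.

*The inner product.* By (A-11), (A-4) and Step 2, the first pair contributes to $\lim\mathsf M[\psi\rho]$ the amount

$$-\int\theta\lambda^{-1}E\big[F(\sqrt\lambda\,\Gamma(g))\sqrt\lambda\,\Gamma(Kc_0)\big]d\nu .$$

Let $F$ and $F'$ tend pointwise to $t$ and $1$, with $|F(t)|\le|t|$ and $|F'|\le1$. By (A-13), $\langle g,D^{-1}Kc_0\rangle=-B(\chi)$. So this contribution tends to $B(\chi)\int\theta\,d\nu$.

For $j\ge1$, antisymmetry gives $\int c_j=0$ and

$$\int y_ic_j(y)\,dy=-\tfrac12\langle\beta_j,x_iK\rangle=-A_{ij}(\chi_1).$$

Hence $c_j=-\sum_i\partial_ic_{ji}$ for Schwartz functions $c_{ji}$ with $\int c_{ji}=-A_{ij}(\chi_1)$. By (A-8) we may replace $(H^j)^-$ by $H^j$ in (A-11). Integrate by parts, apply (A-7) and (A-8), and integrate by parts again:

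$$-\mathsf M[H^j\bar Y(c_j)]=\sum_i\mathsf M\Big[R\,\partial_iH^j\ \frac{\bar S((c_{ji})_z)}{R^2}\Big]=\sum_iA_{ij}(\chi_1)\,\mathsf M[H^jp_i]+o(1).$$

So, letting first $N\to\infty$ and then $F$ tend to the identity, $\mathsf M[\psi\rho]$ tends to

$$I=\int\theta\,\big[p^TA(\chi_1)p/\lambda+B(\chi)\big]\,d\nu .$$

*The norm.* Each $H^j$ has the form $wF(Y(g))$, with $F=1$ when $j\ge1$. In (A-12) insert

$$H^{(k)}-H=-wF'(Y(g))\,g_z(X_k)/R+O(g_z(X_k)^2/R^2)+o(R^{-2}).$$

By (A-3) and (A-7), up to an error $o(1)C_u$ in $L^2(\mathsf M)$,

$$\psi^u=w\big[F(Y(g))\,Y(D\alpha^u)-\lambda F'(Y(g))\,\langle g,\alpha^u\rangle\big].$$

Write $\mathsf M\psi^2$ as a double integral over $u,u'$. By (A-8), the weights at $x-u$ and $x-u'$ may be replaced by those at $x$. Step 2 and dominated convergence then allow us to replace $Y$ by $\sqrt\lambda\,\Gamma$.

As $F$ tends to the identity, the limiting field becomes the sum of two orthogonal parts. One is the linear form $\theta\lambda^{-1/2}\sum_jp_j\,\beta_j*D\Gamma$. The other is $\theta$ times the centered quadratic form with symbol $D_1\hat\alpha_0$, whose symmetrization in $\xi_1,\xi_2$ is $\chi r_0/2$. By (A-1), $\mathsf M\psi^2$ tends to

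$$\int\theta^2\big[p^TA(\chi_1^2)p/\lambda+B(\chi^2)\big]d\nu\le I .$$

The transform of $\psi$ vanishes in a fixed neighborhood of $0$. So for large $N$ the frequencies $|\xi|>1/\ell$ contribute at least $2\mathsf M[\psi\rho]-\mathsf M\psi^2$ to $\mathsf M\rho^2$. Add (A-6), and let $\chi,\chi_1\uparrow1$. We obtain

$$\mathsf M\rho^2\ge\mathsf M\big[(R^2L\lambda)^2+\theta\,(p^TAp/\lambda+B)\big]-o(1). \tag{A-16}$$

**Step 6. Passage to a profile.** The function $\Lambda(x)=\lambda(Rx)$ is a real analytic Schwartz probability density. For $\epsilon>0$, integration by parts gives

$$\int\frac{(\partial_i\Lambda)^4}{(\Lambda+\epsilon)^2}=3\int\frac{(\partial_i\Lambda)^2\,\partial_i^2\Lambda}{\Lambda+\epsilon}.$$

Hence $\int(\partial_i\Lambda)^4/\Lambda^2\le9\int(\partial_i^2\Lambda)^2$, an inequality of Lions and Villani [8]. By (A-5), $\mathsf M[|p|^4/\lambda^2]\le C$.

The set where $\lambda>T$ or $|p|>T$ has $\mathsf M$-measure $O(1/T)$. By Schwarz's inequality, (A-16) therefore holds with $1\{\lambda>t_1\}$ in place of $\theta$, for every $t_1>0$.

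Given $0<\epsilon<1$, choose $0<t_1<\epsilon^2$ and a smooth function $\tau$ with values in $[0,1]$ such that:

- $\tau$ vanishes exactly on $[0,t_1]$;
- $\tau=1$ on $[\epsilon^2,\infty)$;
- $|t\tau'|+|t^2\tau''|\le\epsilon$.

A slowly varying function of $\log t$ will do. Then $\tilde\Lambda=\Lambda\,\tau(\Lambda)^2$ is a profile, since the level sets of $\Lambda$ are null. The chain rule gives

$$|L\tilde\Lambda|\le(1+2\epsilon)|L\Lambda|+C\epsilon\frac{|\nabla\Lambda|^2}\Lambda,\qquad \frac{\nabla\tilde\Lambda^TA\nabla\tilde\Lambda}{\tilde\Lambda}\le(1+2\epsilon)^2\,\frac{\nabla\Lambda^TA\nabla\Lambda}\Lambda .$$

Thus $EJ(\tilde\Lambda)\le\mathsf M\rho^2+C\epsilon+o(1)$.

The substitution $\lambda\mapsto s^2\lambda(\cdot/s)$ multiplies $J$ by $s^n$ and the mass by $s^{n+2}$. Since $\int\tilde\Lambda\le1$,

$$J(\tilde\Lambda)\ge C_K\Big(\int\tilde\Lambda\Big)^{n/(n+2)}\ge C_K\int\tilde\Lambda .$$

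By (A-15), $E\int\tilde\Lambda\ge1-C\sqrt\epsilon-o(1)$. Letting $\epsilon\to0$ proves $\liminf\mathsf M\rho^2\ge C_K$.

### The upper bound

Fix a profile $v^2$ of mass one, and let $\Omega=\{v>0\}$. For any $\varepsilon>0$ we construct priors with $\limsup\mathsf M\rho^2\le J(v^2)+\varepsilon$. The density will be the square of a nearly Gaussian field, as in the permanental process [10].

**Step 7. The prior.** Let $Q_0\supset\bar\Omega$ be a finite union of closed cubes of a grid. Put

$$Q=RQ_0,\qquad K_Q=1_QK1_Q,\qquad k_x=1_Q\,K(\cdot-x),\qquad \gamma=1-R^{-3/2}.$$

Let $W$ be a measurable centered Gaussian field, zero outside $Q$, with covariance operator $\frac14K_Q(I-\gamma K_Q)^{-1}$. This operator is positive by (II-3), and its kernel is continuous on $Q\times Q$. For $x\in Q$,

$$\operatorname{Cov}\big(W(z),\ 4(W-\gamma KW)(x)\big)=k_x(z). \tag{A-17}$$

For a finite signed measure $a$ on $Q$,

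$$4\operatorname{Var}W(a)=\langle a,Ka\rangle+\gamma\sup_{u\in L^2(Q)}\big[2\langle Ka,u\rangle-\langle u,(I-\gamma K)u\rangle\big]\le\int\frac{|\hat a|^2\kappa}{1-\gamma\kappa}. \tag{A-18}$$

It follows that, for large $N$ and all $x,z\in R^n$,

$$EW(x)^2\le CR^{3/4},\qquad E(W(x)-W(z))^2\le C(1+|x-z|), \tag{A-19}$$

where $C$ depends only on $K$. Only the case $x\in Q$, $z\notin Q$ needs comment. In the supremum we may then subtract from $K\delta_x$ the indicator of a unit cube that contains $z$ and has interior disjoint from $Q$. The difference is bounded in $L^2$, and its transform is at most $C\min(1,(1+|x-z|)|\xi|)$. This gives the bound.

Put $e(x)=Rv(x/R)$, so that $\|e\|^2=N$. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, and finitely many $a^i,b^i\in\mathcal S_0$. Define

$$q(z)=\sum_iW(a^i_z)W(b^i_z),\qquad P(z)=\frac{\zeta(z/R)\,q(z)}{e(z)},\qquad \tilde W=W+P .$$

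Let $\hat q(\xi_1,\xi_2)$ be the symmetric symbol of $q$.

In what follows, orders of random variables refer to every finite moment. The exceptions are expressions containing $1/\Theta$ or $\eta$, defined below, for which they refer to the second moment. By (A-19), $P(z)=O(1/R)$ and $\|\tilde W\|=O(R^{n/2+3/8})=o(\sqrt N)$.

Let $\Theta\in[0,1]$ be a smooth function of $\|\tilde W\|^2/N$, equal to $1$ near $0$ and to $0$ beyond $1/16$. Reweight the law of $W$ by $\Theta^2/E\Theta^2$. This factor is at most $1+o(1)$ and tends to $1$ in probability, so it changes none of our moment estimates or limits. Finally, put

$$U=\tilde W+se,\qquad f=U^2/N,$$

where $s>0$ is determined by $\|U\|^2=N$. Then

$$|s-1|\le\|\tilde W\|/\sqrt N\le\tfrac14,\qquad \langle U,e\rangle\ge N/2,\qquad U(x)=O(R).$$

In particular $E\|Kf\|^2\le E\|f\|^2=O(R^{-n})$, as was used in Theorem 2.

**Step 8. A formula for $\rho$.** For $g\in L^2$, possibly depending on $W$, put

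$$\eta(g)=\sum_k\frac{g(X_k)}{U(X_k)}-\langle g,U\rangle .$$

Given $W$, this has mean zero and variance at most $\|g\|^2$. Also $\eta(U)=0$.

Fix $x\in Q$, and let $\partial$ denote differentiation with respect to $W$ in the direction $k_x$. The joint density of $W$ and the samples, relative to Gaussian measure times Lebesgue measure, is proportional to $\Theta^2\prod_kU(X_k)^2$. It is continuously differentiable in this direction, with polynomial bounds, and its derivative vanishes where it does. Gaussian integration by parts, using (A-17), gives

$$E\big[\Xi Z_x+\tfrac12\partial\Xi\ \big|\ S\big]=0,\qquad Z_x=\eta(\partial U)-2(W-\gamma KW)(x)+\partial\Theta/\Theta, \tag{A-20}$$

for $\Xi=1$, $W(a)$ or $U(x)$. We have used $\langle\partial U,U\rangle=0$.

Put $\tilde k=k_x+\partial P$. Then $\partial P(z)=O(m(z-x)/R)$ and $\langle\tilde k,U\rangle=O(R)$. Moreover,

$$\partial U=\tilde k-e\,\frac{\langle\tilde k,U\rangle}{\langle e,U\rangle},\qquad \eta(e)=-\frac{\eta(\tilde W)}s=O(R^{n/2+3/8}).$$

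Also $(1-\gamma)KW(x)=O(R^{-9/8})$. Finally $\partial\Theta/\Theta=O(R^{3/8}/N)$, because the reweighting cancels the denominator in the second moment. Hence, uniformly in $x\in Q$,

$$Z_x=\eta(k_x+\partial P)-2DW(x)+O(R^{-9/8}). \tag{A-21}$$

By conditioning on $W$ and using Hölder's inequality, we may multiply (A-21) by $\Xi$, the error being multiplied by the order of $\Xi$.

Take $\Xi=U(x)$, for which $\partial\Xi=K(0)+o(1)$. We have

$$KS(x)=\eta(k_xU)+K(U^2)(x),\qquad DW=DU-DP-sDe .$$

Subtracting (A-20) from $-\rho(x)=E[KS(x)-U(x)^2\mid S]$ gives $-\rho(x)=E[T_x\mid S]+o(1)$ in mean square, uniformly on $Q$, where

$$\begin{aligned}T_x={}&\eta\big(k_x\,(U-U(x))\big)+\int K(z-x)\,(U(z)-U(x))^2dz-\tfrac12K(0)\\&-2sU(x)\,De(x)-U(x)\big[\eta(\partial P)+2DP(x)\big].\end{aligned} \tag{A-22}$$

The gradient of $e$ is bounded, and $De=O(1/R)$. So (A-19) shows that $ET_x^2$ is bounded uniformly on $Q$. If $x=Rx_0$ with $x_0\in Q_0\setminus\bar\Omega$, the contributions of $e$ and $P$ vanish in the limit. Then $\limsup ET_x^2\le C_0$, where $C_0$ depends only on $K$.

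For $x\notin Q$ we have $U(x)=0$ and $\rho(x)=-KS(x)$. By (A-19),

$$E\rho(x)^2\le C\int_QK(z-x)(1+|z-x|^2)\,dz .$$

The integral of this over $x\notin Q$ is $o(R^n)$. Fatou's lemma now gives

$$\limsup\mathsf M\rho^2\le\int_\Omega\limsup E\rho(Rx_0)^2\,dx_0+C_0\,|Q_0\setminus\Omega|. \tag{A-23}$$

**Step 9. The local limit.** Fix $x_0\in\Omega$, and translate $x=Rx_0$ to the origin. Below, $v$, its derivatives and $\zeta$ are evaluated at $x_0$.

For compactly supported $a$ of total mass zero, the expression (A-18) tends to $\int|\hat a|^2\kappa/D$. Indeed this is an upper bound, and any fixed compactly supported $u$ is eventually allowed in the supremum. Thus the covariances of the increments of $W$ converge to those of a field with spectral density $\kappa/(4D)$, and (A-19) supplies domination.

In the *limit model*, $W$ is this field, $\eta$ is an independent white noise, and $\Gamma=\eta+2W$. The field $\Gamma$ has spectral density $1/D$, and

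$$E[W\mid\Gamma]=\tfrac12K\Gamma,\qquad E[\eta\mid\Gamma]=D\Gamma. \tag{A-24}$$

For $b\in\mathcal S_0$ put $\Gamma_N(b)=S(b)/e(0)$. Since $U(z)/e(0)\to1$ and all moments of $b$ vanish,

$$\Gamma_N(b)=\eta\big(bU/e(0)\big)+\langle b,U^2\rangle/e(0)=\eta(b)+2W(b)+o(1).$$

Apply the central limit theorem and Rosenthal's inequality conditionally on $W$. They show that finite families of the variables $W(a),\Gamma_N(b)$, with $a,b\in\mathcal S_0$, converge to their counterparts in the limit model, in law and with all moments.

Next integrate (A-20) against $b$ over $Q$, with $\Xi=1$ and with $\Xi=W(a)$. By (A-21), $\int_Qb(x)Z_x\,dx=\Gamma_N(Kb)-2W(b)+o(1)$. Hence

$$\begin{aligned}E[2W(b)\mid S]&=\Gamma_N(Kb)+o(1),\\ E[4W(a)W(b)\mid S]&=\Gamma_N(Ka)\Gamma_N(Kb)+\langle a,Kb\rangle+o(1).\end{aligned} \tag{A-25}$$

The errors tend to zero in $L^1$. They also do so in $L^2$, because all the other terms have bounded moments of every order. The right sides are the conditional moments of the limit model.

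With $G(z)=\nabla v\cdot z+W(z)-W(0)$, the counterpart of (A-22) in the limit model is

$$T=\eta\big(K(\cdot)G(\cdot)\big)+\int K(z)G(z)^2dz-\tfrac12K(0)+2vLv-\zeta\,[\eta(\partial q)+2Dq(0)] .$$

We claim that

$$E\rho(0)^2\to E\big(E[T\mid\Gamma]\big)^2. \tag{A-26}$$

The expression $T$ is built from the processes $W(z)-W(0)$, $W(a^i_z)$ and $W(b^i_z)$. Approximate these in mean square, with weight $(K+m)(z)\,dz$, by finite sums $\sum_jg_j(z)W(a_j)$ with $a_j\in\mathcal S_0$. Then approximate the non-random arguments of $\eta$ by members of $\mathcal S_0$. Both steps are possible because $\mathcal S_0$ is dense for the spectral weights $\kappa/D$ and $1$.

The same approximations work for $T_x$ when $N$ is large. This follows from the dominated convergence of the covariances, the equivalence of Gaussian moments, and the variance bound for $\eta$. So there is a quadratic polynomial in finitely many $W(a),\Gamma(b)$ that is arbitrarily close to $T$ in $L^2$, and whose value at $W(a),\Gamma_N(b)$ is arbitrarily close to $T_x$ for large $N$. For such a polynomial, the assertion follows from (A-25) and the convergence of moments. Conditional expectation is a contraction in $L^2$, so (A-26) follows.

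It remains to compute the three orthogonal parts of $E[T\mid\Gamma]$.

*The constant part.* We have $E\int K(z)(W(z)-W(0))^2dz=\frac12\int\kappa=\frac12K(0)$, and $E\,Dq(0)=0$. Therefore

$$ET=\nabla v^T\mu\nabla v+2vLv=L(v^2).$$

*The linear part.* This is $\Gamma$ applied to the function $(\nabla v\cdot z)K(z)$. Its variance is

$$4\nabla v^TA\nabla v=\nabla(v^2)^TA\nabla(v^2)/v^2 .$$

*The quadratic part.* Conditioning a centered product of jointly Gaussian variables replaces each factor by its conditional mean and recenters the product. By (A-24), the first two terms of $T$ give the symbol

$$\tfrac12\kappa_1D_2(\kappa_0-\kappa_2)+\tfrac14\kappa_1\kappa_2(\kappa_0-\kappa_1-\kappa_2+1).$$

The last term gives $-\zeta\,[D_1\kappa_0\kappa_2\,\hat q(\xi_0,\xi_2)+\frac12D_0\kappa_1\kappa_2\,\hat q(\xi_1,\xi_2)]$. After symmetrization in $\xi_1,\xi_2$, the total is $-\frac12(\kappa_1\kappa_2-t_0+\zeta t_q)$, where

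$$t_0=\tfrac12(\kappa_0\kappa_1+\kappa_0\kappa_2+\kappa_1\kappa_2-\kappa_0\kappa_1\kappa_2),\qquad t_q=\sum_{i=0}^2D_i\kappa_j\kappa_k\,\hat q(\xi_j,\xi_k).$$

The variance of the quadratic part is therefore

$$\frac12\iint\frac{(\kappa_1\kappa_2-t_0+\zeta t_q)^2}{D_1D_2}. \tag{A-27}$$

We now choose $q$. The integral (A-27) is finite when $q=0$, because $T\in L^2$. Together with (A-1), this shows that $t_0-t_*$ is square integrable with weight $1/(D_1D_2)$. It is also real, even, and symmetric in the three frequencies.

Since $\kappa>0$ almost everywhere, $t_0-t_*$ can be approximated in that norm by a smooth function $t'$ with the same symmetries, compactly supported where all $\xi_i\ne0$ and all $\kappa_i>0$. The symbol $\hat q=t'/(3D_0\kappa_1\kappa_2)$ would give $t_q=t'$. Approximate this symbol uniformly by finite sums of products, supported in a fixed compact subset of $\{\xi_1\ne0,\ \xi_2\ne0\}$. This yields a $q$ of the form required in Step 7, with $t_q$ as close as we wish to $t_0-t_*$.

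By (A-1), the variance (A-27) is then arbitrarily close to $B$ where $\zeta=1$. Elsewhere it is bounded independently of $\zeta$. Choose $\zeta=1$ on all but a small part of $\Omega$, and choose $Q_0$ with $|Q_0\setminus\Omega|$ small. Then (A-23) and (A-26) give

$$\limsup\mathsf M\rho^2\le J(v^2)+\varepsilon .$$

Taking the infimum over profiles, and combining this with the lower bound and Lemma 1, proves (6). ∎
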